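# One Half per Layer: The Optimal Accuracy of Boolean Backpropagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Boolean logic deep learning replaces the gradient by the Boolean variation, which records the effect of flipping each bit, and propagates it backward by a chain rule. How much of the true variation can this rule, or any other, recover? We answer this question up to an absolute constant for fully Boolean networks of width $n$ and depth $L$ with random weights. Let the layers compute without limit and interact for any number of rounds, each sending $n^{2-\epsilon}$ bits. As $n\to\infty$, the best squared correlation with the centered variation is $\Theta(\min\{1,2^{-L}/\epsilon\})$. One forward and one backward pass, with explicit layer-dependent surrogate derivatives, already attain $2^{1-L}$. Surrogates of the customary width attain only $O(n^{-1/2})$. The lower bound is unconditional. It rests on a chain rule that holds in conditional mean: with subquadratic information about each layer, the best prediction of the network's response to a high-dimensional random perturbation is a backpropagated linear signal.

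## 1 Introduction

Deep learning is affordable because all partial derivatives of an arithmetic circuit cost a constant multiple of one evaluation [2]. In a layered network, each layer sends one vector forward and one vector backward, and the result is exact.

Nguyen, Ocampo, Askri, Leconte and Tran [1] seek the same economy for Boolean weights and activations. Their framework, BOLD, defines the *Boolean variation* of a function, proves a chain rule for it, and builds backpropagation on that rule. The aim is to remove the arbitrary gradient approximations of binarized training.

The definition makes it possible to test this aim. The ordinary gradient of a threshold network vanishes almost everywhere, so it is no benchmark for a backward signal. The Boolean variation is such a benchmark, and $n+1$ forward passes compute it exactly. The question is what can be done with less.

> **Summary:** It has been unknown whether deep Boolean networks admit a cheap backward rule that is exact, or nearly so, and which rule is best if they do not.

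**Contributions.** For wide networks with random Boolean weights:

- We determine, up to an absolute constant, the best accuracy of **any** method whose layers each send $n^{2-\epsilon}$ bits. It is $\min\{1,2^{-L}/\epsilon\}$ (Theorem 4.1). The cheap gradient principle thus fails on typical networks, even for rough approximation.
- We give a single-pass rule of accuracy at least $2^{1-L}$ (Theorem 3.6). Even $n^{0.99}$ adaptive passes improve on it by at most a factor independent of depth.
- We prove a chain rule in conditional mean (Theorem 3.5), which determines the surrogate derivative and its width in every layer.
- We show that the accuracy of the BOLD signal is $O(n^{-1/2})$ (Proposition 3.7).

## 2 Is Boolean Backpropagation Really Exact?

Earlier work falls into three groups.

**① Exact rules.** The chain rule of [1, §3.2] passes through one intermediate variable. In a network, one flip changes many neurons, and their effects need not add. This is the reconvergence problem of fault simulation. Harel and Krishnamurthy [3] gave worst-case evidence, by reductions, against a linear-time solution. Recently, Cheng et al. [4] propagated exact flip effects through large logic networks by confining them to narrow bundles. Neither result limits approximation on a typical dense network.

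**② Surrogate rules.** Straight-through estimators have been justified for one hidden layer [5], and derived by successive linearizations for stochastic binary networks [6]. Eamaz [7] describes their training dynamics in wide three-layer networks. Expectation Backpropagation [8] propagates means through Gaussian-smoothed thresholds. Our rule has that form, and we claim no novelty for the form itself. Baldi and Sadowski [9] compare backpropagation with other learning rules by the information they deliver. These works do not bound the accuracy of all rules.

**③ Random networks.** The growth of perturbations in random sign networks is well understood [10]. Cui, Krzakala and Zdeborová [11] conjectured that Bayes-optimal learning of a deep random network from $O(n)$ samples reduces to a linear model, and Camilli et al. [12] proved this. Theorem 3.5 is related in spirit. It allows nearly $n^2$ adaptively chosen bits, Boolean weights, and perturbations of vanishing relative size.

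**Summary.** Table 1 collects the results. Our proofs borrow Marton's coupling [13], second-moment ideas from the Gap-Hamming problem [14, 15], the information-theoretic direct-sum method [16], and El Karoui's expansion of kernel matrices [17].

*Table 1: Fidelity (Definition 3.4) at fixed depth, as $n\to\infty$.*

| Method | Bits per layer | Fidelity |
|---|---|---|
| Surrogate of width $\sqrt n$, as in BOLD | $O(n\log n)$ | $O(n^{-1/2})$ |
| Algorithm 1 | $O(n\log n)$ | at least $2^{1-L}$ |
| Best possible method | $n^{2-\epsilon}$ | $\Theta(\min\{1,2^{-L}/\epsilon\})$ |
| One forward pass per flip | $O(n^2)$ | $1$ |

## 3 Proposed Method

### 3.1 Network and Cost Model

We identify true and false with $+1$ and $-1$, so that xnor is multiplication. The width $n$ is odd, which excludes ties. Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $\mathrm I(\cdot\,;\cdot)$ is mutual information.

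**Definition 3.1 (Network).** Let $W_1,\dots,W_L\in\{\pm1\}^{n\times n}$ and $a\in\{\pm1\}^n$ be independent and uniform. For $x\in\{\pm1\}^n$, put
$$Y_0(x)=x,\qquad Y_\ell(x)=\operatorname{sign}(W_\ell Y_{\ell-1}(x)),\qquad F(x)=a\cdot Y_L(x).$$

**Definition 3.2 (Variation).** Fix $x$, and let $x_{\neg i}$ be $x$ with bit $i$ flipped. The Boolean variation of [1] is the vector $F'$ with entries
$$F'_i=-x_i\big(F(x_{\neg i})-F(x)\big).$$
The *centered variation* $g$ is the projection of $F'$ onto $x^\perp$.

The vector $F'$ is the signal that the network owes to the layer that produced $x$. Centering subtracts the average effect of a flip. This average does not help in choosing between flips, and a few forward passes estimate it.

**Definition 3.3 (Protocol).** Player $\ell\le L$ holds $W_\ell$, player $L+1$ holds $a$, and everyone knows $x$. The players write bits on a common board, whose contents determine who writes next. Computation and the number of rounds are unrestricted. The protocol has *budget* $B$ if each player writes at most $B$ bits. At the end, player 1 outputs an estimate $\hat g$.

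This model charges only for data movement, which [1] identifies as the dominant energy cost. It covers any rule in which layers exchange finite-precision messages, including nonlinear and learned rules. Randomization does not help, since the best random seed can be fixed.

**Definition 3.4 (Fidelity).** The fidelity of $\hat g$ is $1-\mathbb E|\hat g-g|^2/\mathbb E|g|^2$. Its supremum over protocols of budget $B$ is $\mathrm{Fid}_n(L,B)$.

Rescaling is free, so $\mathrm{Fid}_n(L,B)$ is also the best squared correlation between $\hat g$ and $g$. The fidelity of an estimate of $F'$ means that of its projection onto $x^\perp$.

### 3.2 Mathematical Foundation

For $V=n(1-\cos\theta)$, define
$$f(V)=\frac{2n\theta}{\pi},\qquad \lambda(V)=\frac{Vf'(V)}{f(V)}=\frac{\tan(\theta/2)}{\theta}.$$
Informally, a layer turns a perturbation of total variance $V$ into one of variance $f(V)$, and a fraction $\lambda(V)$ of the result is linear in the original perturbation. On $(0,n]$, both functions increase, and
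$$V\le f(V),\qquad 0.9\sqrt{nV}\le f(V)\le\sqrt{nV},\qquad \tfrac12\le\lambda(V)\le\tfrac2\pi. \tag{1}$$
Moreover, $\lambda(V)\to\frac12$ when $V/n\to0$.

**Mean-field pass.** Let $\mu(t)=2\Phi(t)-1$, where $\Phi$ is the standard normal distribution function. A pass starts at a layer $p$ from a vector $m_p\in[-1,1]^n$ and a number $V_p$. For $p<\ell\le L$, it computes
$$t_\ell=\frac{W_\ell m_{\ell-1}}{\sqrt{V_{\ell-1}}},\qquad m_\ell=\mu(t_\ell),\qquad D_\ell=\frac{\operatorname{diag}\mu'(t_\ell)}{\sqrt{V_{\ell-1}}},\qquad V_\ell=f(V_{\ell-1}), \tag{2}$$
and then
$$v_L=a,\qquad v_{\ell-1}=W_\ell^\top D_\ell v_\ell. \tag{3}$$
Entries of $m_\ell$ and $D_\ell$ are rounded to the nearest multiple of $n^{-10}$. For a fixed number of layers, publishing all $t_\ell$ and $v_\ell$ then costs $O(n\log n)$ bits per player. Write
$$\Lambda_\ell=\prod_{j=\ell}^{L-1}\lambda(V_j).$$

**Theorem 3.5 (Chain rule in conditional mean).** *Fix $L\ge1$ and $\delta\in(0,1)$. Let $m_0\in\{0,\pm1\}^n$ have $V_0\ge n^{1-\delta/5}$ zeros. Let $Y$ be obtained by replacing them with fair signs, independent of each other and of the weights. Let $\Pi$ be a finitely valued random variable such that:*

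1. *$Y,W_1,\dots,W_L,a$ are independent given $\Pi$;*
2. *$\mathrm I(Y;\Pi)\le n^{1-\delta}$, and $\mathrm I(W_\ell;\Pi)\le n^{2-\delta}$ for every $\ell$.*

*Run the pass from $(m_0,V_0)$. Let $\Pi^+$ consist of $\Pi$ and all $t_\ell,v_\ell$, and put $F^{\rm lin}=a\cdot m_L+v_0\cdot(Y-m_0)$. Then, uniformly in $m_0$ and $\Pi$,*
$$\mathbb E\big(\mathbb E[F(Y)\mid\Pi^+,Y]-F^{\rm lin}\big)^2=o(V_L),\qquad \mathbb E\big(F(Y)-F^{\rm lin}\big)^2=(1-\Lambda_0+o(1))V_L.$$
*In particular, every predictor of $F(Y)$ from $(\Pi,Y)$ has mean squared error at least $(1-\Lambda_0-o(1))V_L$.*

The error of the chain rule is therefore large, but asymptotically none of it can be predicted. The proof is in Appendix A.

### 3.3 BackPropagation

A single flip can change a first-layer neuron only if its pre-activation is $\pm1$. There are about $\sqrt{8n/\pi}$ such neurons. We therefore put
$$\Delta_1=\sqrt{8n/\pi},\qquad \Delta_{\ell+1}=f(\Delta_\ell).$$
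By (1) and induction,
$$0.8\,n^{1-2^{-\ell}}\le\Delta_\ell\le1.6\,n^{1-2^{-\ell}}. \tag{4}$$

> **Algorithm 1.**
> 1. Compute $s=W_1x$ and $C_1=\{j:|s_j|=1\}$.
> 2. Set $m_{1,j}=0$ for $j\in C_1$, and $m_{1,j}=\operatorname{sign}(s_j)$ otherwise.
> 3. Run (2) and (3) from $(m_1,\Delta_1)$.
> 4. Output $\hat F'_i=\sum_{j\in C_1}(W_1)_{ji}\,v_{1,j}$.

**Theorem 3.6.** *For fixed $L$, Algorithm 1 has budget $O(n\log n)$ and fidelity at least $2^{1-L}-o(1)$.*

The surrogate in layer $\ell$ has width of order $n^{1/2-2^{-\ell}}$, that is, $1,n^{1/4},n^{3/8},\dots$. BOLD uses width of order $\sqrt n$ throughout. The next result covers that choice, with $\chi(u)=\tanh'(\pi u/\sqrt{12})$ [1, App. C.3], as well as the unweighted rule $\chi=1$.

**Proposition 3.7.** *Let $\chi$ be bounded and continuous at $0$, with $\chi(0)\ne0$. Let $v$ be any vector-valued function of $\operatorname{sign}(s),W_2,\dots,W_L,a$. Then the estimate $\hat F'=W_1^\top\operatorname{diag}\big(\chi(|s_j|/\sqrt n)\big)v$ has fidelity at most $O(n^{-1/2})$.*

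Both statements are proved in Appendix B.

## 4 Complexity Evaluation

The following is our main result.

**Theorem 4.1.** *There is an absolute constant $C_*$ such that, for every fixed $\epsilon\in(0,1)$, as $n\to\infty$ and uniformly in $1\le L\le n$,*
$$\boxed{\ \min\Big\{1,\frac{2^{-L}}{\epsilon}\Big\}-o(1)\ \le\ \mathrm{Fid}_n(L,n^{2-\epsilon})\ \le\ C_*\,\frac{2^{-L}}{\epsilon}+o(1).\ }$$

**Number of passes.** Multiplying $W_\ell$ or $W_\ell^\top$ by a public vector with $O(\log n)$-bit entries costs $O(n\log n)$ bits. Hence any algorithm that accesses the weights through $n^{1-\epsilon}$ adaptive products per layer has fidelity at most $2C_*2^{-L}/\epsilon+o(1)$.

**Growing depth.** If $L\to\infty$, however slowly, then fidelity bounded away from zero requires budget $n^{2-o(1)}$. Up to a subpolynomial factor, this is the cost of publishing the weights, or of trying every flip.

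**Proof outline.** Theorem 3.5 does not apply directly. There are only $n$ flips, all known in advance, and a protocol can follow each of them exactly through about $\log_2(1/\epsilon)$ layers. Doing so gives the left inequality (Appendix B.2).

A few layers later, the $n$ perturbations have no good low-rank approximation. We deduce that a typical one contains a subcube of fair bits about which the board says almost nothing. This subcube carries a constant fraction of the variance. The remaining layers raise that fraction toward one, and Theorem 3.5 shows that only its linear effect is predictable. This gives the right inequality (Appendix C).

## 5 Conclusions

A cheap exact chain rule for Boolean variation does not exist on wide random networks. Each additional threshold layer costs a factor of one half in squared correlation, and strongly subquadratic communication can only postpone this loss by a bounded number of layers. A single mean-field pass attains the optimal rate of decay.

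**Limitations.** The results concern random weights, one input, and variations with respect to activations. They are asymptotic in the width, and we do not determine the best constant $C_*$. Low fidelity does not imply that training fails, since training flips many bits together and averages over examples. Our results therefore do not conflict with the experiments of [1].

# Appendix

## A Details of the Chain Rule

### A.1 Notation and Tools

An event holds *w.o.p.* if it fails with probability $n^{-\omega(1)}$. The symbol $\tilde O$ hides powers of $\log n$, and $O^-(u)$ means $O(n^{-c}u)$ for some constant $c>0$. Constants may depend on $\epsilon$, $\delta$, the number of layers in a pass, and the degrees of the polynomials involved. We write $\|\cdot\|$ for the operator norm and set $\operatorname{sign}(0)=1$.

All quantities built from the network and the pass are bounded by a power of $n$. Thus w.o.p. bounds can be used inside their expectations. Rounding errors in (2) are absorbed in the error terms.

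We use five standard facts.

**(T1)** Let $S$ be a sum of independent centered vectors in $\mathbb R^d$, $d\le3$, each of norm at most $\tau$. For every $u>0$, $S$ can be coupled with a centered Gaussian $G$ of the same covariance so that $\mathbb P(|S-G|>u)\le Ce^{-cu/\tau}$, with absolute constants. This is [18] combined with Strassen's coupling theorem.

**(T2)** Any law $P$ on $\{\pm1\}^N$ can be coupled with the uniform law $U$ at expected Hamming distance at most $\sqrt{N\,\mathrm{KL}(P\|U)/2}$ [13].

**(T3)** W.o.p., every $k\times k'$ submatrix of a uniform $n\times n$ sign matrix has squared norm $\tilde O(k+k')$. This follows from [19, Thm. 4.4.5] and a union bound.

**(T4)** For random vectors $U,U'$, we have $\|\mathbb EUU'^\top\|_F^2\le\mathbb E|U|^2\,\|\mathbb EU'U'^\top\|$. This is Cauchy–Schwarz, applied to each row.

**(T5)** Suppose several inputs are independent given the board. Append a message that is a function of the board and one input. The inputs remain conditionally independent, and only that input's conditional law changes. Also, in a protocol of budget $B$, the transcript has entropy at most $B\log2$ given all inputs but one.

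**Hermite coefficients.** Let $h_q$ be the orthonormal Hermite polynomials. Gaussian integration by parts gives
$$\operatorname{sign}(t+z)=\sum_{q\ge0}c_q(t)h_q(z),\qquad c_q=\mu^{(q)}/\sqrt{q!}.$$
For $0<V\le n$, let $T\sim N(0,n/V-1)$ and $\kappa_q=n\,\mathbb Ec_q(T)^2$. Take standard normals $Z,Z'$ of correlation $\rho$, independent of $T$. Then $T+Z$ and $T+Z'$ have correlation $1-(1-\rho)V/n$. The arccosine formula for Gaussian signs gives
$$\sum_{q\ge1}\kappa_q(1-\rho^q)=f((1-\rho)V).$$
Evaluate and differentiate at $\rho=0$, then take $\rho=1-1/K$ and use (1). This yields
$$\sum_{q\ge1}\kappa_q=f(V),\qquad \kappa_1=Vf'(V),\qquad \sum_{q>K}\kappa_q\le\frac{2f(V)}{\sqrt K}. \tag{5}$$

### A.2 Propagation Through a Layer

**Definition A.1.** Let $\sqrt n\le V\le n$. A *$V$-state* is a pair $(m,y)$ with
$$m\in[-1,1]^n,\qquad m+y\in\{\pm1\}^n,\qquad |y|^2=V+O^-(V),\qquad m\cdot y=O^-(V).$$
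A *tangent* at this state is a vector $e$ with $\|e\|_\infty=\tilde O(1)$, $|e|^2=\tilde O(V)$ and $m\cdot e=O^-(V)$.

Note that $|m|^2=n-V+O^-(V)$, that $y$ is a tangent, and that sums and differences of tangents are tangents.

Fix a state and a tangent, and let $W$ be uniform. Put $V'=f(V)$ and $(t,z,u)=(Wm,Wy,We)/\sqrt V$. Let $(Z,U)$ be a centered Gaussian pair, independent of $T$, with
$$\mathbb EZ^2=1,\qquad \mathbb EU^2=|e|^2/V,\qquad \mathbb EZU=\frac{e\cdot y}{|y|\sqrt V}.$$

**Lemma A.2.** *Let $H(t,z,u)$ be a fixed polynomial in $z$, $u$, $\mu(t)$, derivatives of $\mu$ at $t$, and $\xi=\operatorname{sign}(t+z)-\mu(t)$. Suppose each monomial contains $\xi$ or a derivative of $\mu$. Then w.o.p.*
$$\sum_jH(t_j,z_j,u_j)=n\,\mathbb EH(T,Z,U)+O^-(V').$$
*Also w.o.p., $\|z\|_\infty<\log n$, $\|u\|_\infty=\tilde O(1)$, and $C'=\{j:|t_j|\le\log n\}$ has size $\tilde O(V')$.*

*Proof.* The covariance of $(t_j,z_j,u_j)$ is within $O^-(1)$ of that of $(T,Z,U)$. Positive semidefinite matrices satisfy $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$. Together with (T1), this gives independent copies $(T_j,Z_j,U_j)$ that are w.o.p. within some $\eta=O^-(1)$ of $(t_j,z_j,u_j)$. Gaussian tails give the bounds on $z$ and $u$.

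The variance of $T+Z$ is $n/V$, so $n\,\mathbb P(|T+Z|\le r)=O(rV')$. Hence w.o.p. only $\tilde O(V')$ rows have $|T_j+Z_j|\le3\log n$. They include $C'$. All other rows contribute $n^{-\omega(1)}$, both to the sum and to its Gaussian version.

The signs of $t_j+z_j$ and $T_j+Z_j$ can differ only if $|T_j+Z_j|\le2\eta$. This happens on $O^-(V')$ rows, each contributing $\tilde O(1)$. On the remaining rows, $H$ changes by $\tilde O(\eta)$. Finally, truncation and Bernstein's inequality put the Gaussian sum within $\tilde O(\sqrt{V'})$ of its mean. ∎

With entrywise products, define
$$m'=\mu(t),\qquad y'=\operatorname{sign}(t+z)-m',\qquad e'=\mu'(t)u,\qquad r=y'-\mu'(t)z.$$
Thus $r$ is the error of linearizing the layer. For a set $S$, write $y_S=\prod_{s\in S}y_s$ and $W_{j,S}=\prod_{s\in S}W_{js}$. For $q\ge2$, let
$$r^{(q)}_j=\mathbf 1_{j\in C'}\,c_q(t_j)\sqrt{q!}\;V^{-q/2}\sum_{|S|=q}W_{j,S}\,y_S.$$

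**Lemma A.3.** *For fixed $q,K\ge2$, the following hold w.o.p.*

1. *$(m',y')$ is a $V'$-state, and $y'$ is supported on $C'$.*
2. *$e'$, $r$ and $r^{(q)}$ are tangents at this state.*
3. *Up to errors $O^-(V')$,*
$$|e'|^2=f'(V)|e|^2,\qquad e'\cdot y'=f'(V)\,e\cdot y,$$
$$|r^{(q)}|^2=\sum_{j\in C'}c_q(t_j)^2=\kappa_q,\qquad \Big|r-\sum_{q=2}^Kr^{(q)}\Big|^2=\sum_{q>K}\kappa_q.$$

*Proof.* Outside $C'$, both the rounded $m'_j$ and $\operatorname{sign}(t_j+z_j)$ equal $\operatorname{sign}(t_j)$. This gives the support claim.

The numbers $W_{js}y_s/\sqrt V$ have first power sum $z_j$, second power sum $1+O^-(1)$, and higher power sums $O^-(1)$. By Newton's identities,
$$\sqrt{q!}\;V^{-q/2}\sum_{|S|=q}W_{j,S}\,y_S=h_q(z_j)+O^-(1).$$
So $r_j^{(q)}-c_q(t_j)h_q(z_j)$ is $O^-(1)$ on $C'$ and $n^{-\omega(1)}$ elsewhere.

All the required inner products are now sums covered by Lemma A.2. Those with $m'$ have Gaussian expectation zero, since $\xi$, $U$ and $h_q(Z)$, $q\ge1$, are centered given $T$. The others follow from Hermite orthogonality, from (5), and from $\mathbb E[U\xi\mid T]=\mu'(T)\,\mathbb EZU$. The sup-norm bounds follow from those on $z$ and $u$. ∎

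Now consider a pass over a fixed number of layers, and an actual forward computation $Y_p,\dots,Y_L$. Put
$$y_\ell=Y_\ell-m_\ell,\qquad X_\ell=v_\ell\cdot y_\ell,\qquad \gamma_\ell^2=\prod_{j=\ell}^{L-1}f'(V_j)=\frac{\Lambda_\ell V_L}{V_\ell}.$$
For $\ell>p$, let $C_\ell$, $r_\ell$ and $r_\ell^{(q)}$ denote the above objects at layer $\ell$. By (3),
$$X_\ell-X_{\ell-1}=v_\ell\cdot r_\ell. \tag{6}$$

**Lemma A.4.** *Suppose $(m_p,y_p)$ is w.o.p. a $V_p$-state and is independent of the later weights, including $a$. Then, for $p\le\ell\le L$:*

1. *If $e$ is polynomially bounded and w.o.p. a tangent at layer $\ell$, and $(m_\ell,y_\ell,e)$ is independent of the later weights, then $\mathbb E(v_\ell\cdot e)^2=\gamma_\ell^2\,\mathbb E|e|^2+o(V_L)$.*
2. *$\mathbb E(X_L-X_\ell)^2=(1-\Lambda_\ell+o(1))V_L$.*
3. *W.o.p., $\|v_\ell\|_\infty=\tilde O(\gamma_\ell)$.*

*Proof.* Let $e_L=D_LW_L\cdots D_{\ell+1}W_{\ell+1}e$, so that $v_\ell\cdot e=a\cdot e_L$. Averaging over $a$ gives $\mathbb E(v_\ell\cdot e)^2=\mathbb E|e_L|^2$. Iterating Lemma A.3 proves part 1.

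For part 2, take $e=y_\ell$. Up to $O^-(V_L)$, we have $|y_L|^2=V_L$ and $|e_L|^2=e_L\cdot y_L=\Lambda_\ell V_L$. Now use $X_L-X_\ell=a\cdot(y_L-e_L)$.

For part 3, let $e$ be a coordinate vector. By Hoeffding's inequality, w.o.p. layer $j$ multiplies its squared norm by at most $\operatorname{tr}(D_j^2)\log^2n=\tilde O(f'(V_{j-1}))$. Apply Hoeffding's inequality once more to $a\cdot e_L$. ∎

### A.3 Proof of Theorem 3.5

The pair $(m_0,Y-m_0)$ is a $V_0$-state, and $F(Y)-F^{\rm lin}=X_L-X_0$. The second estimate of the theorem is therefore Lemma A.4(2).

By (T5), replacing $\Pi$ by $\Pi^+$ preserves conditional independence and $\mathrm I(Y;\Pi)$. It adds $O(n\log n)$ to each $\mathrm I(W_\ell;\Pi)$. We make this replacement and keep the name $\Pi$. Let $C_0$ be the zero set of $m_0$. By (6), it remains to prove that, for each $\ell$,
$$\mathbb E\big(\mathbb E[v_\ell\cdot r_\ell\mid\Pi,Y]\big)^2=o(V_L). \tag{7}$$

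**Step 1: Resampling.** For each value of $\Pi$, use (T2) to couple $W_\ell$ with a uniform matrix $W_\ell^*$, and $Y$ with a uniform point $Y^*$ of its subcube. Take these pairs independent given $\Pi$. By Jensen's inequality and $V_0\ge n^{1-\delta/5}$,
$$\mathbb E\|W_\ell-W_\ell^*\|_F^2=O(n^{2-\delta/2})=O^-(V_0^2),\qquad \mathbb E|Y-Y^*|^2=O^-(V_0). \tag{8}$$

When working at layer $\ell$, we abbreviate
$$W=W_\ell,\quad t=t_\ell,\quad y=y_{\ell-1},\quad V=V_{\ell-1},\quad V'=V_\ell,\quad C=C_{\ell-1},\quad C'=C_\ell.$$
The sets $C,C'$ are determined by $\Pi$. Let $\Theta$ be the $C'\times C$ block of $W-W^*$. By (T3), w.o.p. the corresponding blocks of $W$ and $W^*$, and hence $\Theta$, have squared norm $\tilde O(V')$.

**Step 2: The perturbation stays unpredictable.** We construct vectors $y_\ell^*$, supported on $C_\ell$ and with entries bounded by $2$. Each depends only on $\Pi$ and the coupled pairs up to layer $\ell$, and satisfies
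$$\mathbb E|y_\ell-y_\ell^*|^2=O^-(V_\ell),\qquad 0\le\mathbb E[y^*_{\ell,S}\,y^*_{\ell,S'}\mid\Pi]\le\mathbf 1_{S=S'}\quad\text{for all }S,S'. \tag{9}$$

Start with $y_0^*=Y^*-m_0$. For the induction, write $y^*=y^*_{\ell-1}$, $z=Wy/\sqrt V$ and $z^*=W^*y/\sqrt V$. For $j\in C'$, put
$$y^*_{\ell,j}=\operatorname{sign}(t_j+z_j^*)-\mathbb E[\operatorname{sign}(t_j+z_j^*)\mid\Pi,y].$$
Given $(\Pi,y)$, the matrix $W^*$ is uniform. These coordinates are then independent and centered, with variances at most one. This proves the second property in (9).

For the first, recall that $y$ is w.o.p. supported on $C$. Conditional independence and the induction hypothesis give $\mathbb E|\Theta y^*|^2\le\mathbb E\|\Theta\|_F^2$. Hence
$$\mathbb E|\Theta y|^2\le2\,\mathbb E\|\Theta\|_F^2+\tilde O(V')\,\mathbb E|y-y^*|^2+o(1)=O^-(VV').$$
Thus $\mathbb E\sum_{j\in C'}(z_j-z_j^*)^2\le\eta^3V'$ for some $\eta=O^-(1)$.

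The signs of $t_j+z_j$ and $t_j+z_j^*$ differ only if $|z_j-z_j^*|\ge\eta$ or $|t_j+z_j^*|\le\eta$. The expected number of rows of the first kind in $C'$ is at most $\eta V'$. By the Berry–Esseen theorem, the law of $z_j^*$ given $(\Pi,y)$ is w.o.p. within $O^-(1)$ of the standard normal in Kolmogorov distance. So the expected number of the second kind is $O^-(V')$, and the conditional mean subtracted above is $m_{\ell,j}+O^-(1)$. This proves (9).

**Step 3: A bilinear form.** Fix $q\ge2$, and let $b_j=\mathbf 1_{j\in C'}v_{\ell,j}c_q(t_j)$. This vector is determined by $\Pi$. W.o.p., $\|b\|_\infty=\tilde O(\gamma_\ell)$ and $|b|^2=\tilde O(V_L)$. Define vectors indexed by the $q$-subsets $S$ of $C$:
$$A_S=\sum_jb_jW_{j,S},\qquad \Psi_S=\sqrt{q!}\;V^{-q/2}y_S.$$
Define $A^*,\Psi^*$ in the same way from $W^*,y^*$, keeping $b$. Put $R=A\cdot\Psi$ and $R^*=A^*\cdot\Psi^*$. W.o.p., $R=v_\ell\cdot r_\ell^{(q)}$.

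Given $\Pi$, the pair $(A,A^*)$ is independent of $(Y,\Psi,\Psi^*)$, and
$$\mathbb E[A^*\mid\Pi]=0,\qquad \mathbb E[A^*A^{*\top}\mid\Pi]=|b|^2\,\mathrm{Id},\qquad \|\mathbb E[\Psi^*\Psi^{*\top}\mid\Pi]\|\le q!\,V^{-q}. \tag{10}$$
In particular, $\mathbb E[R^*\mid\Pi,Y]=0$.

We need two distance bounds. W.o.p., $|y|^2$ and $|y^*|^2$ are $\tilde O(V)$. Telescoping $y^{\otimes q}-(y^*)^{\otimes q}$ and using (9) gives
$$\mathbb E|\Psi-\Psi^*|^2=O^-(1). \tag{11}$$

Next, $A-A^*$ is a subvector of $\sum_{j\in C'}b_j\big(w_j^{\otimes q}-(w_j^*)^{\otimes q}\big)$, where $w_j,w_j^*$ are the rows restricted to $C$. Telescoping gives $q$ terms. Up to the order of factors, each is $\Theta^\top\operatorname{diag}(b)N$, where row $j$ of $N$ is a tensor product of $q-1$ factors $w_j$ or $w_j^*$.

The matrix $NN^\top$ is an entrywise product of $q-1$ Gram matrices, each with diagonal $|C|$ and norm $\tilde O(V')$. For positive semidefinite matrices, Schur's inequality states that $\|P\circ Q\|\le\|P\|\max_jQ_{jj}$. Since $q\ge2$, it gives $\|N\|^2=\tilde O(V'V^{q-2})$. By (8) and $\gamma_\ell^2V'\le V_L$,
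$$\mathbb E|A-A^*|^2=O^-(V_LV^q). \tag{12}$$

**Step 4: Resampling barely changes $R$.** By Lemmas A.3 and A.4(1), $\mathbb ER^2=\gamma_\ell^2\kappa_q+o(V_L)$.

Multiply the entries $\mathbf 1_{j\in C'}c_q(t_j)$ by fresh independent signs. By Hoeffding's inequality, the result is w.o.p. a tangent. Applying Lemma A.4(1) to it gives $\mathbb E|b|^2=\gamma_\ell^2\kappa_q+o(V_L)$. Also, $|\Psi|^2=1+O^-(1)$ w.o.p. Thus (10) and (11) yield
$$\mathbb E(R^*)^2=\mathbb E|b|^2|\Psi^*|^2=\mathbb ER^2+o(V_L)=O(V_L). \tag{13}$$

Write $R-R^*=A^*\cdot(\Psi-\Psi^*)+(A-A^*)\cdot\Psi$. The first term has second moment $\mathbb E|b|^2|\Psi-\Psi^*|^2=o(V_L)$. For the second, conditional independence gives
$$\mathbb E\big[\big((A-A^*)\cdot\Psi\big)R^*\mid\Pi\big]=\Big\langle\mathbb E[(A-A^*)A^{*\top}\mid\Pi],\ \mathbb E[\Psi\Psi^{*\top}\mid\Pi]\Big\rangle_F.$$
Apply (T4) and (10) to both factors, and average over $\Pi$. By Cauchy–Schwarz and (12), the result has absolute value at most
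$$\tilde O\big(\sqrt{V_L}\big)\,V^{-q/2}\big(\mathbb E|A-A^*|^2\big)^{1/2}+o(1)=o(V_L).$$
Therefore $\mathbb E(R-R^*)R^*=o(V_L)$. Together with (13),
$$\mathbb E(R-R^*)^2=\mathbb ER^2-\mathbb E(R^*)^2-2\,\mathbb E(R-R^*)R^*=o(V_L).$$

Since $R^*$ is conditionally centered, (7) holds with $r_\ell^{(q)}$ in place of $r_\ell$. By (5) and Lemmas A.3 and A.4(1), the remainder $v_\ell\cdot\big(r_\ell-\sum_{q=2}^Kr_\ell^{(q)}\big)$ has second moment at most $(2K^{-1/2}+o(1))V_L$. Letting $n\to\infty$ and then $K\to\infty$ proves (7). ∎

## B Analysis of Single Flips

Write $Y_\ell^i=Y_\ell(x_{\neg i})$, $F_i=F(x_{\neg i})$ and $\bar F=\frac1n\sum_iF_i$. Then $g_i=-x_i(F_i-\bar F)$.

### B.1 Distances Between Flips

**Lemma B.1.** *Let $L\le n$ and $d_\ell(i,i')=n-Y_\ell^i\cdot Y_\ell^{i'}$. W.o.p., for all $i\ne i'$ and $1\le\ell\le L$,*
$$d_\ell(i,i')=\Delta_\ell\big(1+\tilde O(n^{-1/4})\big).$$
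*Moreover, for all $\ell\ge2$ and $h\le n$,*
$$\sum_{j\le h}Y^i_{\ell,j}Y^{i'}_{\ell,j}=h-\frac hn\,f\big(d_{\ell-1}(i,i')\big)+\tilde O(\sqrt n). \tag{14}$$
*The constants are absolute.*

*Proof.* Condition on layer $\ell-1$. By (T1), the two pre-activations of a neuron can be coupled, w.o.p., within $\log^2n$ of Gaussians of variance $n$. Their signs then agree with the Gaussian signs except with probability $\tilde O(n^{-1/2})$. The arccosine formula and Hoeffding's inequality give (14).

A first-layer neuron with row $w$ distinguishes the two flips exactly when $w_ix_i\ne w_{i'}x_{i'}$ and its other $n-2$ terms sum to $\pm1$. This has probability $\sqrt{2/(\pi n)}\,(1+O(1/n))$. Bernstein's inequality gives the claim for $\ell=1$.

Finally, $\lambda\le2/3$ on $(0,1.01n]$. By (14) with $h=n$, the errors $\eta_\ell=|\log(d_\ell/\Delta_\ell)|$ inductively satisfy $\eta_\ell\le\frac23\eta_{\ell-1}+\tilde O(n^{-1/4})$. ∎

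Since $|g|^2=\frac1{2n}\sum_{i,i'}(F_i-F_{i'})^2$, averaging over $a$ gives
$$\mathbb E|g|^2=(1+o(1))\,n\Delta_L. \tag{15}$$

### B.2 Proof of Theorem 3.6 and of the Left Inequality in Theorem 4.1

Fix $L$ and run the pass of Algorithm 1. The vector $y_1^i=Y_1^i-m_1$ equals $-(W_1)_{ji}x_i$ at $j\in C_1$ and vanishes elsewhere. W.o.p., $|C_1|=\Delta_1+O^-(\Delta_1)$, so $(m_1,y_1^i)$ is a $\Delta_1$-state.

For $1\le p\le L$, put $X_p^i=v_p\cdot(Y_p^i-m_p)$ and consider the estimate $\hat F_i'=-x_iX_p^i$. Up to a multiple of $x$, the error $F'-\hat F'$ has entries $-x_i(X_L^i-X_p^i)$. By Lemma A.4(2), (4) and (15), the fidelity is at least
$$\prod_{\ell=p}^{L-1}\lambda(\Delta_\ell)-o(1)=2^{p-L}-o(1).$$
For $p=1$, this estimate is the output of Algorithm 1. This proves Theorem 3.6.

For Theorem 4.1, take the largest $p\le L$ with $2^{p-1}<1/\epsilon$. Each player $\ell<p$ publishes all $n$ vectors $Y_\ell^i$ restricted to $C_\ell$. By Lemma A.3, w.o.p. this determines the vectors and costs $\tilde O(n\Delta_\ell)=o(n^{2-\epsilon})$ bits. Otherwise the protocol aborts and outputs zero. Player $p$ then publishes the $n$ numbers $X_p^i$.

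Either $p=L$ or $2^p\ge1/\epsilon$, so $2^{p-L}\ge\min\{1,2^{-L}/\epsilon\}$. When $L\to\infty$, the estimate $\hat g=0$ suffices. Uniformity follows by passing to subsequences. ∎

### B.3 Proof of Proposition 3.7

Let $w_j$ be the rows of $W_1$. The projected estimate is
$$\hat g=\sum_j\chi(|s_j|/\sqrt n)\,v_j\,\bar w_j,\qquad \bar w_j=w_j-s_jx/n.$$
Given $s$ and the later weights, the $\bar w_j$ are independent and centered. The vector $g$ depends on $W_1$ only through $s$ and the rows in $C_1$. Hence $\mathbb E\,\hat g\cdot g=\mathbb E\,\hat g^{\,c}\cdot g$, where $\hat g^{\,c}$ is the part of the sum over $C_1$.

The magnitudes $|s_j|$ are independent of $v$, and $|\bar w_j|^2=n-s_j^2/n$. It follows that $\mathbb E|\hat g|^2\ge cn\,\mathbb E|v|^2$, while $\mathbb E|\hat g^{\,c}|^2=O(\sqrt n)\,\mathbb E|v|^2$. If $v$ is not identically zero, the fidelity is at most
$$\frac{(\mathbb E\,\hat g\cdot g)^2}{\mathbb E|\hat g|^2\,\mathbb E|g|^2}\le\frac{\mathbb E|\hat g^{\,c}|^2}{\mathbb E|\hat g|^2}=O(n^{-1/2}).$$
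Otherwise it is zero. ∎

## C Proof of the Communication Lower Bound

Throughout, $p\le L\le n$ and $2^p\ge32/\epsilon$. Put $\Delta=\Delta_{p-1}$, so that $\Delta\ge0.8n^{1-\epsilon/16}$. Let $h=(n+1)/2$, and let $P_i$ consist of the first $h$ coordinates of $Y_{p-1}^i$. Call $W_{<p}$ *good* if the conclusions of Lemma B.1 hold up to layer $p-1$.

### C.1 The Flips Have No Low-Rank Approximation

**Lemma C.1.** *Let $W_{<p}$ be good, $n$ large, and $\rho=\lceil n^{1-\epsilon/4}\rceil$. If $0\preceq M\preceq\mathrm{Id}$ and $\operatorname{tr}M\le\rho-1$, then fewer than $4\rho$ indices $i$ satisfy $P_i^\top(\mathrm{Id}-M)P_i<\Delta/10$.*

*Proof.* Suppose $4\rho$ indices do. Let $\Gamma$ be the Gram matrix of their vectors $P_i$, and $\Gamma_0$ that of their vectors $Y_{p-2}^i$.

The tangent line of $f$ at $\Delta_{p-2}$ is $d\mapsto\alpha+\beta d$, where $\beta>0$ and $\alpha=(1-\lambda(\Delta_{p-2}))\Delta\ge\Delta/3$. On $(0,1.01n]$, we have $V^2|f''(V)|=O(f(V))$. By Lemma B.1, replacing $f$ with this line in (14) adds an error $\tilde O(\sqrt n)$. Hence, for some scalar $\omega$,
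$$\Gamma=\omega\mathbf 1\mathbf 1^\top+\frac{h\beta}n\,\Gamma_0+\frac{h\alpha}n\,\mathrm{Id}+E,$$
where $E$ has zero diagonal and entries $\tilde O(\sqrt n)$.

Let $Q$ project onto the span of $\mathbf 1$ and the top $\rho-1$ eigenvectors of $\Gamma$. Summing over the chosen indices, $\sum_iP_i^\top MP_i$ is at most the sum of the top $\rho-1$ eigenvalues of $\Gamma$. It is therefore at most $\operatorname{tr}(Q\Gamma)$, and
$$\sum_iP_i^\top(\mathrm{Id}-M)P_i\ge\operatorname{tr}\big((\mathrm{Id}-Q)\Gamma\big)\ge3\rho\cdot\frac\Delta6-\sqrt\rho\,\|E\|_F\ge4\rho\Big(\frac\Delta8-\tilde O(\sqrt{\rho n})\Big).$$
Since $\sqrt{\rho n}=O^-(\Delta)$, this is a contradiction. ∎

### C.2 A Hidden Subcube

**Lemma C.2.** *There is an absolute constant $c_0\in(0,\frac12)$ with the following property. Let $\Pi$ be the transcript of a protocol of budget $2n^{2-\epsilon}$. Let $\iota$ be an independent uniform index, and put $Y=Y_p^\iota$. There is a finitely valued variable $\mathcal S$, generated from $(W_{\le p},\iota)$ and independent randomness, such that:*

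1. *$\mathcal S$ determines $W_1$ and $\iota$;*
2. *with probability $1-o(1)$, the law of $Y$ given $\mathcal S$ is uniform on a subcube of dimension $\lceil c_0\Delta_p\rceil$;*
3. *$\mathrm I(Y;\Pi\mid\mathcal S)=O(n^{1-\epsilon/2})$.*

*Proof.* Let $N=\lceil n^{1-\epsilon/2}\rceil$. Generate $\iota$ as $\iota_J$, where $\iota_1,\dots,\iota_N$ are independent uniform indices and $J$ is independent and uniform in $\{1,\dots,N\}$. Split $W_p=(U\ \,U')$, where $U$ has $h$ columns. Define
$$\mathcal B_0=(W_{<p},J,\iota_1,\dots,\iota_N),\qquad \mathcal B=\big(\mathcal B_0,\ U',\ UP_1,\ (UP_{\iota_k})_{k<J}\big).$$

**Information.** The vector $Y$ is determined by $\mathcal B$ and $UP_{\iota_J}$. Averaging over $J$ and using the chain rule for mutual information and (T5), we get
$$\mathrm I(Y;\Pi\mid\mathcal B)\le\frac1N\,\mathrm I(W_p;\Pi\mid W_{<p})=O(n^{1-\epsilon/2}). \tag{16}$$

**Remaining variance.** Given $\mathcal B$, the rows of $W_p$ are independent, and so are the coordinates of $Y$. Put $\nu_j=\mathbb E[Y_j\mid\mathcal B]$. We claim that, with probability $1-o(1)$,
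$$\mathbb E[1-\nu_j^2\mid\mathcal B_0]\ge c\sqrt{\Delta/n}, \tag{17}$$
where $c>0$ is absolute.

Condition on $\mathcal B_0$, with $W_{<p}$ good. Let $w$ be row $j$ of $U$, and let $O$ be its $J$ revealed inner products. Put $\bar w=\mathbb E[w\mid O]$ and $M=\mathbb E\,\bar w\bar w^\top$. Then $0\preceq M\preceq\mathrm{Id}$. By Pinsker's inequality and the independence of the entries of $w$,
$$\operatorname{tr}M\le2\,\mathrm I(w;O)\le2N\log(n+1)\le\rho-1.$$
The matrix $M$ does not depend on $\iota_J$. So Lemma C.1 gives $P_\iota^\top(\mathrm{Id}-M)P_\iota\ge\Delta/10$ with probability $1-o(1)$ over $\mathcal B_0$. Assume this inequality.

Let $w'$ be a conditionally independent copy of $w$ given $O$. Put $\zeta=w\cdot P_\iota$ and $\zeta'=w'\cdot P_\iota$. Then $\mathbb E(\zeta-\zeta')^2\ge\Delta/5$. Since $O$ contains $w\cdot P_1$,
$$\zeta-\zeta'=(w-w')\cdot(P_\iota-P_1).$$
Both $w$ and $w'$ are marginally uniform, and $|P_\iota-P_1|^2\le3\Delta$. Hence $\mathbb E(\zeta-\zeta')^4=O(\Delta^2)$.

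By the Paley–Zygmund and Chebyshev inequalities, there are absolute constants $c',C'>0$ such that, with probability at least $c'$,
$$|\zeta-\zeta'|\ge\sqrt{\Delta/10}\qquad\text{and}\qquad|\zeta|,|\zeta'|\le C'\sqrt n.$$
The contribution $S$ of $U'$ to this pre-activation is a sum of $(n-1)/2$ fair signs, independent of $(\zeta,\zeta')$. On the event above, the local central limit theorem puts $-S$ between $\zeta$ and $\zeta'$ with probability $\Omega(\sqrt{\Delta/n})$. Finally,
$$\mathbb E[1-\nu_j^2\mid\mathcal B_0]=2\,\mathbb P\big(\operatorname{sign}(S+\zeta)\ne\operatorname{sign}(S+\zeta')\mid\mathcal B_0\big).$$
This proves (17).

**Extracting fair bits.** Given $(\mathcal B,Y)$, independently declare each $j$ *free* with probability $(1-|\nu_j|)/(1+\nu_jY_j)$. For either sign,
$$\mathbb P(j\text{ is free},\,Y_j=\pm1\mid\mathcal B)=\frac{1-|\nu_j|}2.$$
Thus, given $\mathcal B$, the free set and the non-free values, the free values are independent fair signs.

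Given $\mathcal B_0$, the number of free coordinates is binomial. Since $1-|\nu_j|\ge(1-\nu_j^2)/2$, by (17) its mean is at least $\frac c2\sqrt{n\Delta}\ge\frac c2\Delta_p$. For a small absolute $c_0$, there are therefore at least $\lceil c_0\Delta_p\rceil$ free coordinates with probability $1-o(1)$.

Let $m$ be $Y$ with its first $\lceil c_0\Delta_p\rceil$ free coordinates replaced by zeros, or all of them if there are fewer. Take $\mathcal S=(\mathcal B,m)$. Properties 1 and 2 hold by construction. Since $m$ is generated from $(\mathcal B,Y)$ with independent randomness,
$$\mathrm I(Y;\Pi\mid\mathcal S)\le\mathrm I(Y,m;\Pi\mid\mathcal B)=\mathrm I(Y;\Pi\mid\mathcal B).$$
Now (16) gives property 3. ∎

### C.3 Proof of the Right Inequality in Theorem 4.1

Take a protocol of budget $n^{2-\epsilon}$ with output $\hat g$. Suppose first that $k=L-p\ge1$ is fixed, while $p$ may depend on $n$.

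**Restoring the mean.** Extend the protocol by computing $F_i$ for $i\le n_0=\lceil\log n\rceil$. Its budget stays below $2n^{2-\epsilon}$. Call its transcript $\Pi$, and put
$$\hat F_i=-x_i\hat g_i+\frac1{n_0}\sum_{i'\le n_0}F_{i'}.$$
The variables $F_i-\bar F$ are exchangeable and sum to zero, so their pairwise products have nonpositive means. By (15), the average above estimates $\bar F$ with mean squared error $O(\Delta_L/n_0)$. For a uniform index $\iota$, it follows that
$$\big(\mathbb E|\hat g-g|^2/n\big)^{1/2}\ge\big(\mathbb E(\hat F_\iota-F_\iota)^2\big)^{1/2}-o\big(\sqrt{\Delta_L}\big). \tag{18}$$

**Applying the chain rule.** Take $Y$ and $\mathcal S$ from Lemma C.2. Given $\mathcal S$, the weights after layer $p$ are uniform and independent of $Y$. The pair $(\mathcal S,Y)$ is generated from the first $p$ layers and independent randomness. So, by (T5), the variables $Y,W_{p+1},\dots,W_L,a$ are independent given $(\mathcal S,\Pi)$, and $\mathrm I(W_\ell;\Pi\mid\mathcal S)=O(n^{2-\epsilon})$ for $\ell>p$.

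Put $\delta=\epsilon/3$ and $V=\lceil c_0\Delta_p\rceil$. By (4), $n^{1-\delta/5}\le V\le\Delta_p$ for large $n$. By Markov's inequality, with probability $1-o(1)$ over $\mathcal S$, the last $k$ layers satisfy all the hypotheses of Theorem 3.5. Moreover, $\hat F_\iota$ is a function of $(\mathcal S,\Pi)$. Therefore
$$\mathbb E(\hat F_\iota-F_\iota)^2\ge\big(1-\Lambda(V)-o(1)\big)f^{\circ k}(V),\qquad \Lambda(V):=\prod_{j=0}^{k-1}\lambda\big(f^{\circ j}(V)\big). \tag{19}$$

The function $\Lambda$ is increasing, and it is the derivative of $\log f^{\circ k}(V)$ with respect to $\log V$. Put $\Lambda_*=\Lambda(\Delta_p)$. Integrating from $V$ to $\Delta_p$ gives $f^{\circ k}(V)\ge c_0^{\Lambda_*}\Delta_L$. Combining this with (15), (18) and (19), we obtain
$$\mathrm{Fid}_n(L,n^{2-\epsilon})\le1-(1-\Lambda_*)\,c_0^{\Lambda_*}+o(1)\le\big(1+\log(1/c_0)\big)\Lambda_*+o(1). \tag{20}$$

**Choosing the layer.** Let $p_0$ be the least integer with $2^{p_0}\ge32/\epsilon$, so that $2^{p_0}<64/\epsilon$. Put $C_*=64\,(1+\log(1/c_0))$. By passing to subsequences, it suffices to treat three cases.

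- If $L\le p_0$, the claimed bound exceeds one.
- If $L>p_0$ is fixed, take $p=p_0$. Then $\Lambda_*\to2^{p_0-L}<64\cdot2^{-L}/\epsilon$, and (20) gives the claim.
- If $L\to\infty$, take $p=L-k$ for any fixed $k$. Then $\Lambda_*\le(2/\pi)^k$. Since $k$ is arbitrary, (20) shows that the fidelity tends to zero.

This completes the proof of Theorem 4.1. ∎
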